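# A Short Convergence Proof for the Three-Term Conjugate Gradient Methods with Taylor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alhawarat, Masmali, Masmali, Al-Baali and Ismail proposed two restarted three-term conjugate gradient methods, one of Fletcher–Reeves type and one of Hestenes–Stiefel type. We give one short, self-contained proof of both of their global convergence theorems, under the same assumptions: a bounded level set, a Lipschitz gradient and the strong Wolfe–Powell line search. The proof rests on two observations. The length of the search direction obeys a linear recurrence with a square-summable error. Also, if the gradients stay away from zero, the Hestenes–Stiefel parameter is eventually bounded by a telescoping quotient, just like the Fletcher–Reeves parameter. This removes the argument with blocks of iterations used since Gilbert and Nocedal. The proof applies for all Wolfe constants, and to the Polak–Ribière–Polyak variant, provided that the directions are descent directions. For the first two methods we prove descent throughout the original parameter ranges.

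**2020 Mathematics Subject Classifications:** 65K05, 90C30

**Key Words and Phrases:** Conjugate gradient method, Global convergence, Strong Wolfe–Powell line search, Restart

## 1. Introduction

Conjugate gradient (CG) methods are low-memory methods for the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is continuously differentiable. They generate the points

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=1,2,\dots \tag{2}$$

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The strong Wolfe–Powell (SWP) line search [15] selects $\alpha_k>0$ with

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k \tag{3}$$

and

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{4}$$

where $0<\delta<\sigma<1$. We call $d_k$ a descent direction if $g_k^Td_k<0$. If $d_k$ is a descent direction and $f$ is bounded below, a step satisfying (3) and (4) exists [12, Lemma 3.1]. The sufficient descent condition asks for a constant $c>0$ with

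$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for all }k\ge1. \tag{5}$$

The classical direction is $d_k=-g_k+\beta_kd_{k-1}$. The Fletcher–Reeves (FR) [6], Hestenes–Stiefel (HS) [9] and Polak–Ribière–Polyak (PRP) [13] parameters are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$

Al-Baali [1] proved that the FR method with $\sigma<\frac12$ satisfies (5) and converges globally, meaning that $\liminf\|g_k\|=0$. Powell [14] showed that the PRP method can fail. Gilbert and Nocedal [7] extended Al-Baali's theorem to $|\beta_k|\le\beta_k^{FR}$. Assuming (5), they also proved convergence for the nonnegative parts of $\beta_k^{PRP}$ and $\beta_k^{HS}$, by a longer argument that counts large steps in blocks of iterations. Hager and Zhang [8] used a streamlined block argument for their own method. Dai et al. [4] showed that, with the SWP line search, descent can replace (5) for methods of FR and PRP type.

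Hu and Storey [10] and Dai and Yuan [5] gave general conditions on $\beta_k$ that ensure convergence. Dai [3] treated the FR and PRP families together by rescaling Property (\*) of [7] with an auxiliary sequence. Recently, Lucambio Pérez and Prudente [11, Theorem 4.3] used a condition of the form $\beta_k\le w_k/w_{k-1}$ for the FR and Dai–Yuan methods in vector optimization.

Alhawarat et al. [2] added to the direction a third term, suggested by Taylor's formula, together with a restart. Their main results are global convergence for an FR-type method [2, Theorem 3.2] and for an HS-type method [2, Theorem 3.4]. The first proof follows [1], and the second is completed by citing lemmas from [7].

We prove both theorems, and the two descent theorems that accompany them, without using any earlier convergence result. Both follow from one lemma on the condition $|\beta_k|\le w_k/w_{k-1}$, applied with

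$$w_k=\|g_k\|^2\qquad\text{and}\qquad w_k=\exp\left(K\,\frac{d_k^Tx_k}{\|d_k\|}\right),$$

respectively, where $K$ is a constant. To our knowledge, the second weight and the use of the linear recurrence (12) below are new.

## 2. The three-term CG method related to $\beta_k^{FR}$

Put

$$u_k=\frac{d_k}{\|d_k\|},\qquad \varepsilon_k=-g_k^Tu_k,\qquad p_k=g_k^Tu_{k-1}.$$

Since $s_{k-1}=\|s_{k-1}\|u_{k-1}$, the vector in the third term of [2] is

$$\frac{g_k^Ts_{k-1}}{\|s_{k-1}\|^2}\,s_{k-1}=p_ku_{k-1}.$$

The methods therefore take $d_1=-g_1$ and, for $k\ge2$,

$$d_k=\begin{cases}-g_k+\beta_kd_{k-1}+\delta p_ku_{k-1}, & \text{at a regular step},\\ -g_k-\mu_kp_ku_{k-1}, & \text{at a restart},\end{cases} \tag{6}$$

where $\mu_k$ is either $\delta$ or $\|s_{k-1}\|/\|y_{k-1}\|$.

In the **FR-type method**, $\beta_k$ is given by any formula, the step is regular exactly when $|\beta_k|\le\beta_k^{FR}$, and $\mu_k=\delta$. Display (9) of [2] contains misprints, and we have stated the direction as it is used in the proofs there.

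**Algorithm 1**

*Step 1.* Choose $x_1$ and put $k=1$.

*Step 2.* If $g_k=0$, stop.

*Step 3.* Take $d_k=-g_k$ if $k=1$, and use (6) otherwise.

*Step 4.* Find $\alpha_k>0$ satisfying (3) and (4).

*Step 5.* Define $x_{k+1}$ by (2), increase $k$ by one and return to Step 2.

If the algorithm stops, it has found a stationary point. We therefore assume that $g_k\neq0$ for all $k$.

## 3. Global Convergence Properties for the FR-type method

We work under the assumption made in [2].

**Assumption 1**

I. There is $\rho>0$ such that $\|x\|\le\rho$ on the level set $\Psi=\{x: f(x)\le f(x_1)\}$.

II. There is $L>0$ such that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$ in a neighborhood of $\Psi$.

The set $\Psi$ is compact, so $f$ is bounded below and $\|\nabla f\|\le\eta$ on $\Psi$ for some $\eta$. As long as the directions are descent directions, (3) keeps the iterates in $\Psi$, and (4) gives

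$$|p_k|\le\sigma\varepsilon_{k-1},\qquad \|y_{k-1}\|\ge u_{k-1}^Ty_{k-1}=p_k+\varepsilon_{k-1}\ge(1-\sigma)\varepsilon_{k-1}>0. \tag{7}$$

The first lemma is Zoutendijk's condition [16], with its usual proof.

**Lemma 3.1.** *Let Assumption 1 hold, and suppose that Algorithm 1 generates descent directions. Then*

$$\sum_{k\ge1}\varepsilon_k^2<\infty. \tag{8}$$

*Proof.* By (7), $L\|s_k\|\ge\|y_k\|\ge(1-\sigma)\varepsilon_k$. Hence (3) gives

$$f(x_k)-f(x_{k+1})\ge\delta\|s_k\|\varepsilon_k\ge\frac{\delta(1-\sigma)}{L}\,\varepsilon_k^2.$$

Summing over $k$ proves (8). ∎

The next lemma serves all the methods, since it does not depend on the formula for $\beta_k$ or on the restart test. The idea of pairing two consecutive terms of (8) comes from [4].

**Lemma 3.2.** *Under the hypotheses of Lemma 3.1, suppose that $\|g_k\|\ge\gamma>0$ for all $k$. Then:*

*(a) $\|d_k\|\to\infty$, and there are only finitely many restarts.*

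*(b) No sequence $\{w_k\}$ lying between two positive constants satisfies*

$$|\beta_k|\le\frac{w_k}{w_{k-1}}\quad\text{for all large }k. \tag{9}$$

*Proof.* Let $e_k=\varepsilon_k+\varepsilon_{k-1}$, so that $\sum e_k^2<\infty$ by (8). Both lines of (6) have the form $d_k=-g_k+t_ku_{k-1}$ with a scalar $t_k$. Taking inner products with $u_k$, $u_{k-1}$ and $g_k$ in turn, and using $|p_k|\le\varepsilon_{k-1}$, gives

$$\|d_k\|\le|t_k|+\varepsilon_k,\qquad |t_k|\le\|d_k\|+\varepsilon_{k-1},\qquad \|g_k\|^2\le\varepsilon_k\|d_k\|+\varepsilon_{k-1}|t_k|. \tag{10}$$

(a) The last two inequalities give $\gamma^2\le e_k\|d_k\|+\varepsilon_{k-1}^2$. Hence

$$e_k\|d_k\|\ge\gamma^2/2\quad\text{for all large }k, \tag{11}$$

and so $\|d_k\|\to\infty$. At a restart, $\|d_k\|\le\eta+\mu_k|p_k|$. The last term is at most $\delta\eta$ if $\mu_k=\delta$. By (7), it is at most $2\rho/(1-\sigma)$ if $\mu_k=\|s_{k-1}\|/\|y_{k-1}\|$. The restart directions are thus bounded, so only finitely many restarts occur.

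(b) For large $k$ the step is regular, so $t_k=\beta_k\|d_{k-1}\|+\delta p_k$. The first inequality of (10) yields

$$\|d_k\|\le|\beta_k|\,\|d_{k-1}\|+e_k. \tag{12}$$

Suppose that (9) holds. Divide (12) by $w_k$ and sum from a fixed large index $m$. By the Cauchy–Schwarz inequality,

$$\frac{\|d_k\|}{w_k}\le\frac{\|d_m\|}{w_m}+\sum_{j=m+1}^k\frac{e_j}{w_j}=O(\sqrt k).$$

Thus $\|d_k\|=O(\sqrt k)$. By (11), $e_k^2$ is then eventually at least a positive multiple of $1/k$, which contradicts $\sum e_k^2<\infty$. ∎

Descent for the FR-type method follows from Al-Baali's induction [1].

**Theorem 3.1.** *If $2\sigma+\delta<1$, and in particular if $\sigma\le\frac12-\delta$, the FR-type method satisfies (5) with $c=1-2\sigma-\delta$.*

*Proof.* Let $q_k=-g_k^Td_k/\|g_k\|^2$. We show by induction that $|q_k-1|\le2\sigma+\delta$, starting from $q_1=1$. If the bound holds for $k-1$, then $0<q_{k-1}<2$. At a restart, $|q_k-1|=\delta p_k^2/\|g_k\|^2\le\delta$. At a regular step, (4) gives

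$$|q_k-1|\le\frac{|g_k^Td_{k-1}|}{\|g_{k-1}\|^2}+\delta\le\sigma q_{k-1}+\delta\le2\sigma+\delta.\qquad ∎$$

**Theorem 3.2.** *Let Assumption 1 hold. If $\sigma\le\frac12-\delta$, the FR-type method satisfies $\liminf_{k\to\infty}\|g_k\|=0$. The same is true for any $0<\delta<\sigma<1$, provided that all the directions are descent directions.*

*Proof.* By Theorem 3.1, it suffices to prove the second statement. If it fails, then $\gamma\le\|g_k\|\le\eta$ for some $\gamma>0$ and all $k$. By Lemma 3.2(a), the step is regular for all large $k$. Hence $w_k=\|g_k\|^2$ satisfies (9), contrary to Lemma 3.2(b). ∎

## 4. The three-term CG method related to $\beta_k^{HS}$ or $\beta_k^{PRP}$

The **HS-type** and **PRP-type methods** [2, Eqn. (12)] use (6) with $\beta_k=\beta_k^{HS}$ and $\beta_k=\beta_k^{PRP}$, respectively. In both, $\mu_k=\|s_{k-1}\|/\|y_{k-1}\|$, and the step is regular exactly when $\|g_k\|^2>|g_k^Tg_{k-1}|$. At a regular step, therefore,

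$$0<g_k^Ty_{k-1}<2\|g_k\|^2. \tag{13}$$

Theorems 3.3 and 3.4 of [2] concern the HS-type method. The descent range given there is $\sigma<\frac13$, $\delta\le\frac{1-3\sigma}{1-\sigma}$, and the convergence theorem rests on sufficient descent. The next two theorems contain both results.

**Theorem 4.1.** *In the HS-type method, if $d_{k-1}$ is a descent direction, then*

$$-g_k^Td_k\ge\frac{1-\sigma}{1+\sigma}\|g_k\|^2-\delta p_k^2. \tag{14}$$

*Consequently, (5) holds with $c=\frac{1-\sigma}{1+\sigma}-\delta$ whenever this number is positive, and in particular whenever $\sigma<\frac13$.*

*Proof.* At a restart, $-g_k^Td_k=\|g_k\|^2+\mu_kp_k^2$, which implies (14). At a regular step, (7) and (13) give

$$\beta_k^{HS}g_k^Td_{k-1}=g_k^Ty_{k-1}\,\frac{p_k}{p_k+\varepsilon_{k-1}}\le\frac{2\sigma}{1+\sigma}\|g_k\|^2,$$

and (14) follows from (6). Since $p_k^2\le\|g_k\|^2$, induction from $d_1=-g_1$ gives (5). Finally, $\delta<\sigma<\frac13$ implies $c>\frac12-\frac13$. ∎

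**Theorem 4.2.** *Let Assumption 1 hold. If $\delta<\frac{1-\sigma}{1+\sigma}$, and in particular if $\sigma<\frac13$, the HS-type method satisfies $\liminf_{k\to\infty}\|g_k\|=0$. The same is true for the HS-type and PRP-type methods with any $0<\delta<\sigma<1$, provided that all the directions are descent directions.*

*Proof.* By Theorem 4.1, it suffices to prove the second statement. Suppose that $\|g_k\|\ge\gamma>0$ for all $k$. By Lemma 3.2(a), $\|d_k\|\to\infty$ and the step is regular for all large $k$.

The denominator of $\beta_k$ is eventually bounded below by a positive constant. For PRP it is at least $\gamma^2$. For HS this follows from (14), because $d_k^Ty_k\ge(1-\sigma)(-g_k^Td_k)$ and $p_k\to0$ by (7) and (8). The numerator is positive by (13) and is at most $\eta L\|s_{k-1}\|$. So there is a constant $K$ with

$$0<\beta_k\le K\|s_{k-1}\|\quad\text{for all large }k.$$

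Dividing the first line of (6) by $\|d_k\|$ gives $u_k=\lambda_ku_{k-1}+o(1)$, where $\lambda_k=\beta_k\|d_{k-1}\|/\|d_k\|>0$. Taking norms shows that $\lambda_k\to1$. Hence $u_k-u_{k-1}\to0$.

Now let $w_k=\exp(Ku_k^Tx_k)$, which lies between $\exp(-K\rho)$ and $\exp(K\rho)$. Since $(u_k-u_{k-1})^Tx_k\to0$, we have for all large $k$

$$\frac{w_k}{w_{k-1}}=\exp\Big(K\|s_{k-1}\|+K(u_k-u_{k-1})^Tx_k\Big)\ge\exp(\beta_k-1)\ge\beta_k. \tag{15}$$

This contradicts Lemma 3.2(b). ∎

## 5. Comparison with Earlier Proofs and Discussion

The main saving is in Theorem 4.2. Its geometric ingredients are due to Gilbert and Nocedal [7]: short steps make $\beta_k$ small, the unit directions turn slowly, and nearly parallel steps in a bounded set must mostly be short.

To combine these facts, they first prove $\sum\|u_k-u_{k-1}\|^2<\infty$. They then estimate products of the parameters to find blocks of iterations, of any prescribed length, in which more than half of the steps are large. Finally, they choose the block length so that the iterates leave the level set. This is the argument invoked in [2]. The version of Hager and Zhang [8], the simplest we know, bounds the total step length in each block and then estimates the products block by block.

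In our proof, the single line (15) replaces the blocks, the counting and the product estimates. It needs only $u_k-u_{k-1}\to0$.

For the FR-type method the classical proof is already short, and the saving is smaller. That proof expands $\|d_k\|^2$, controls the cross terms through an upper bound on $q_k$, and applies (8) through a lower bound on $q_k$. The recurrence (12) comes from one inner product and has no cross terms. Theorem 3.1 is needed only for the sign of $g_k^Td_k$.

Lemma 3.2(a) also deals with the restarts. A run may mix the two lines of (6) in any order, and $\|s_{k-1}\|/\|y_{k-1}\|$ has no a priori upper bound. Neither matters, because a run whose gradients stay away from zero eventually stops restarting.

## 6. Conclusion

Under Assumption 1 and the SWP line search, both global convergence theorems of [2] follow from one linear recurrence and a choice of weight. For the FR-type and HS-type methods, descent and convergence hold throughout the original parameter ranges. For other Wolfe constants, and for the PRP-type method, the same proof gives convergence of every run whose directions are descent directions.

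## References

[1] M. Al-Baali. Descent property and global convergence of the Fletcher–Reeves method with inexact line search. *IMA Journal of Numerical Analysis*, 5(1):121–124, 1985.

[2] A. Alhawarat, S. Masmali, I. Masmali, M. Al-Baali, and S. Ismail. A modified conjugate gradient method with Taylor approximation: Applications in electric circuits and image restoration. *European Journal of Pure and Applied Mathematics*, 18(1):5639, 2025.

[3] Y. H. Dai. Convergence analysis of nonlinear conjugate gradient methods. In *Optimization and Regularization for Computational Inverse Problems and Applications*. Springer, 2010.

[4] Y. H. Dai, J. Han, G. Liu, D. Sun, H. Yin, and Y. Yuan. Convergence properties of nonlinear conjugate gradient methods. *SIAM Journal on Optimization*, 10(2):345–358, 1999.

[5] Y. H. Dai and Y. Yuan. A note on the nonlinear conjugate gradient method. *Journal of Computational Mathematics*, 20(6):575–582, 2002.

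[6] R. Fletcher and C. M. Reeves. Function minimization by conjugate gradients. *The Computer Journal*, 7(2):149–154, 1964.

[7] J. C. Gilbert and J. Nocedal. Global convergence properties of conjugate gradient methods for optimization. *SIAM Journal on Optimization*, 2(1):21–42, 1992.

[8] W. W. Hager and H. Zhang. A new conjugate gradient method with guaranteed descent and an efficient line search. *SIAM Journal on Optimization*, 16(1):170–192, 2005.

[9] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 49(6):409–436, 1952.

[10] Y. F. Hu and C. Storey. Global convergence result for conjugate gradient methods. *Journal of Optimization Theory and Applications*, 71(2):399–405, 1991.

[11] L. R. Lucambio Pérez and L. F. Prudente. On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. *arXiv preprint arXiv:2611.37617*, 2026.

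[12] J. Nocedal and S. J. Wright. *Numerical Optimization, 2nd Edition.* Springer, 2006.

[13] E. Polak and G. Ribière. Note sur la convergence de méthodes de directions conjuguées. *Revue Française d'Informatique et de Recherche Opérationnelle*, 3(16):35–43, 1969.

[14] M. J. D. Powell. Nonconvex minimization calculations and the conjugate gradient method. In *Numerical Analysis*, pages 122–141. Springer, 1984.

[15] P. Wolfe. Convergence conditions for ascent methods. *SIAM Review*, 11(2):226–235, 1969.

[16] G. Zoutendijk. Nonlinear programming, computational methods. In *Integer and Nonlinear Programming*, pages 37–86. North-Holland, 1970.
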